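# Generic Dense Discontinuity of the Optimal Value Function in Nonreflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the quasi-convex continuous inf-bounded functions on a nonreflexive real Banach space, with the topology of uniform convergence. We prove that, for a residual set of these functions, the optimal value function has discontinuities arbitrarily close, in the Attouch-Wets topology, to every closed convex constraint set whose value exceeds the unconstrained infimum. The same holds within the class of closed hyperplanes and, for the Hausdorff metric, within the class of bounded closed convex sets. This strengthens a characterization of reflexivity due to Chakrabarty and Shunmugaraj.

*Mathematics Subject Classification:* 54B20, 46B10, 49K40, 54E52

## 1. Introduction

Let $X$ be a real Banach space and let $Q(X)$ be the class of quasi-convex continuous functions $f:X\to\mathbb R$ with bounded sublevel sets. For a nonempty closed convex set $A\subseteq X$, the value of the problem of minimizing $f$ over $A$ is $v(f,A)=\inf\{f(x):x\in A\}$. Chakrabarty and Shunmugaraj [5, Theorem 4.3] proved that $X$ is reflexive iff $v(f,\cdot)$ is continuous for every $f\in Q(X)$, with respect to any one of the Mosco, slice, bounded proximal and Attouch-Wets topologies. In a nonreflexive space their proof produces one function and one hyperplane at which continuity fails. It leaves open whether the failure is exceptional, either among objective functions or among constraint sets.

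We show that in every nonreflexive Banach space the failure is generic in the objective function and dense in the constraint set. Call $A$ *active* for $f$ if $v(f,A)>v(f,X)$; discontinuity can occur only at active sets. For a residual set of $f\in Q(X)$, with respect to uniform convergence, every active set is an Attouch-Wets limit of points of discontinuity of $v(f,\cdot)$ (Theorem 5.1). These points can be chosen bounded and with nonempty interior, and the discontinuity already appears when they are translated. Hence $X$ is reflexive as soon as each function in some nonmeager subset of $Q(X)$ has a value function that is continuous near one active set (Theorem 5.2). No separability is assumed. To our knowledge, even the existence of one function with dense discontinuities in this sense is new.

The closest related results concern norm attainment. Acosta and Kadets [1] showed that every nonreflexive Banach space has an equivalent norm whose non-norm-attaining functionals are dense; see [9] for earlier results in this direction. Holický, Kalenda, Veselý and Zajíček [7] used rescaled copies of a sequence of James to obtain non-attainment along sets of arbitrarily small diameter. We use such copies too. Non-attainment for each functional separately does not suffice here, because one sublevel set must fit into the interior of another while sharing many support values with it. Two further ingredients come from elsewhere. Perturbing by a series of strictly convex functions is a standard device of renorming theory [6], and the quotient of distances in Lemma 4.2 is adapted from [5].

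Section 3 contains the geometric construction, and Section 4 turns it into a Baire category argument. The main results are proved in Section 5, where we also show that they are sharp in three respects.

## 2. Notations and Preliminaries

Throughout, $X\neq\{0\}$ is a real Banach space with closed unit ball $B_X$ and dual unit sphere $S_{X^*}$. We write $d(x,A)$ for the distance from $x$ to $A$, $d(A,B)=\inf_{x\in A}d(x,B)$ and $B_\varepsilon(A)=\{x:d(x,A)<\varepsilon\}$. The support function of $A$ is $\sigma_A(x^*)=\sup_A x^*$, with $\sigma_\emptyset=-\infty$. The classes of nonempty closed convex sets, nonempty closed convex bounded sets and closed affine hyperplanes are denoted by $CC(X)$, $CCB(X)$ and $\mathcal H(X)$.

For the Mosco, slice, bounded proximal and Attouch-Wets topologies on $CC(X)$ we refer to [2]. Each is weaker than the next. The last is the metrizable topology of uniform convergence of the functions $d(\cdot,A)$ on bounded sets, and it is weaker than the topology of the Hausdorff distance. In all these topologies $\{A:A\cap V\ne\emptyset\}$ is open whenever $V\subseteq X$ is open. Thus $v(f,\cdot)$, which takes values in $[-\infty,\infty)$, is upper semicontinuous for every continuous $f$.

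We put $\operatorname{lev}(f,\alpha)=\{x:f(x)\le\alpha\}$. So $f\in Q(X)$ means that $f$ is continuous, quasi-convex (all these sets are convex) and inf-bounded (all these sets are bounded). The three properties pass to uniform limits. Hence $Q(X)$ is complete for the metric $\min\{1,\|f-g\|_\infty\}$, and all category statements about $Q(X)$ refer to this metric.

A set $A\in CC(X)$ is called *unstable* for $f$ if there is a sequence $x_n\to0$ in $X$ such that
$$\limsup_n v(f,A+x_n)<v(f,A).$$
Since $A+x_n\to A$ in the Hausdorff distance, an unstable set is a point of discontinuity of $v(f,\cdot)$ for every topology above.

We shall use three known results.

**Theorem 2.1** ([5, Theorem 4.1], based on [11]). *If $X$ is reflexive and $f\in Q(X)$, then $v(f,\cdot)$ is Mosco continuous on $CC(X)$.*

**Theorem 2.2** (James [8]; see [10, Theorem 1.13.4]). *If $X$ is not reflexive, there are sequences $(e_k)$ in $B_X$ and $(\varphi_n)$ in $2B_{X^*}$ such that $\varphi_n(e_k)\ge1$ for $n\le k$ and $\varphi_n(e_k)=0$ for $n>k$.*

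**Theorem 2.3** (Brøndsted and Rockafellar [4]). *Let $p$ be a proper lower semicontinuous convex function on a Banach space, let $\gamma,r>0$, and let $y^*$ be a $\gamma$-subgradient of $p$ at $y$. Then there are $y_1$ and $y_1^*\in\partial p(y_1)$ with $\|y_1-y\|\le r$ and $\|y_1^*-y^*\|\le\gamma/r$.*

When $X$ is not reflexive, we fix sequences as in Theorem 2.2 and define
$$q_j(x)=\sup_{n\ge j}\varphi_n(x)\quad(j\ge1),\qquad q_0(x)=\limsup_n\varphi_n(x).$$
These functions are sublinear and $2$-Lipschitz, and $q_j$ decreases pointwise to $q_0$. For $m\in\mathbb N$ and $x^*\in X^*$ we also put
$$\omega_m(x^*)=\sup_{k\ge m}x^*(e_k)-\limsup_k x^*(e_k).$$
Each $\omega_m$ is $2$-Lipschitz, and $\omega_m(x^*)\to0$ for every $x^*$.

## 3. Nested Convex Sets with Common Support Values

The first lemma locates a maximizing sequence for a perturbed functional.

**Lemma 3.1.** *Let $G\subseteq X$ be bounded and convex, and let $T_1\supseteq T_2\supseteq\cdots$ be nonempty convex subsets of $G$. Let $\gamma,r>0$ and suppose that $x^*\ge\sigma_G(x^*)-\gamma$ on $T_1$. Then there are $y^*\in X^*$ and $z_n\in G$ such that*
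$$\|y^*-x^*\|\le\gamma/r,\qquad y^*(z_n)\to\sigma_G(y^*),\qquad d(z_n,T_n)<2r\quad(n\in\mathbb N).$$

**Proof.** Choose $x^{**}\in X^{**}$ in the weak* closure of every $T_n$. Then $x^{**}\le\sigma_G$ on $X^*$ and $x^{**}(x^*)\ge\sigma_G(x^*)-\gamma$, so $x^{**}$ is a $\gamma$-subgradient of $\sigma_G$ at $x^*$. Theorem 2.3, applied in $X^*$ with $\gamma/r$ in place of $r$, gives $y^*$ and $y^{**}\in\partial\sigma_G(y^*)$ with $\|y^*-x^*\|\le\gamma/r$ and $\|y^{**}-x^{**}\|\le r$.

As $\sigma_G$ is sublinear, $y^{**}\le\sigma_G$ and $y^{**}(y^*)=\sigma_G(y^*)$. Hence $y^{**}$ lies in the weak* closure of $G$, and therefore in the weak* closure of each slice
$$S_n=\{x\in G:y^*(x)>\sigma_G(y^*)-1/n\}.$$
If $d(S_n,T_n)>r$, some norm one functional has infimum greater than $r$ on the convex set $S_n-T_n$. This contradicts $\|y^{**}-x^{**}\|\le r$. So we can choose $z_n\in S_n$ with $d(z_n,T_n)<2r$. $\square$

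**Lemma 3.2.** *The function $h(s,t)=st/(s+t+st)$ on $[0,\infty)\times[1,\infty)$ is concave, and it is nondecreasing and $1$-Lipschitz in each variable. If $s>0$, then $0<h(s,t)\le s$. Moreover,*
$$\Delta(p,p'):=h\Big(\frac{p+p'}2\Big)-\frac{h(p)+h(p')}2>0$$
*whenever $p\ne p'$ and the first coordinate of $p$ is positive.*

**Proof.** For $s>0$ we have $h=(1+1/s+1/t)^{-1}$, and the partial derivatives $h^2/s^2$ and $h^2/t^2$ lie in $(0,1]$. This gives the bounds, the monotonicity and the Lipschitz property. By the Cauchy-Schwarz inequality,
$$h(s,t)=\min\{a_0^2+a_1^2s+a_2^2t:\ a_0+a_1+a_2=1\},$$
and this also holds for $s=0$. So $h$ is concave. For $s>0$ the only minimizer is $h(s,t)\,(1,1/s,1/t)$, and it determines $(s,t)$. If $\Delta(p,p')=0$, the minimizer for $(p+p')/2$ is also a minimizer for $p$, whence $p=p'$. $\square$

The next theorem is the main tool of the paper. The set $C$ may be at distance zero from $X\setminus U$, and one pair of sets $G,V$ serves all the pairs $(a,x^*)$ in the statement.

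**Theorem 3.3.** *Let $X$ be nonreflexive. Let $C\in CCB(X)$ be contained in a bounded open convex set $U$, and let $m\in\mathbb N$ and $0<\theta<10^{-3}$. Then there are a closed convex set $G$ and an open convex set $V$, with*
$$C\subseteq G\subseteq V\subseteq U,$$
*having the following property. Whenever*
$$a\in C,\qquad \|x^*\|\le2,\qquad x^*(a)=\sigma_C(x^*),\qquad \omega_m(x^*)\le\theta, \tag{1}$$
*there are $y^*\in X^*$ and a sequence $(z_n)$ in $G$ such that*
$$\|y^*-x^*\|\le500\theta,\qquad \|z_n-a\|\le3\theta,\qquad y^*(z_n)\to\sigma_V(y^*).$$

**Proof.** *Step 1: the set $G$.* Put
$$\rho(x)=\min\{1,d(x,X\setminus U)\},\qquad K=\operatorname{conv}\{e_k-e_m:k\ge m\},\qquad R=1+2\sup_{x\in U}\|x\|.$$
The function $\rho$ is $1$-Lipschitz on $X$, and it is positive and concave on $U$. Also $0\in K\subseteq2B_X$. For $x\in U$ and $i\ge0$, the point $P_i(x)=(\rho(x),R-q_i(x))$ belongs to the compact rectangle $\Omega=[0,1]\times[1,2R]$. On $U$ define
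$$\Psi(x)=\sum_{i=0}^\infty2^{-i-1}h(P_i(x)),\qquad D(x)=d\big(x,\,C+\theta\rho(x)K\big),\qquad \Phi=D-\theta^2\Psi .$$

Both coordinates of $P_i$ are concave. By Lemma 3.2, $\Psi$ is $3$-Lipschitz, $0<\Psi\le\rho$, and for $z,w\in U$,
$$\Psi\Big(\frac{z+w}2\Big)-\frac{\Psi(z)+\Psi(w)}2\ \ge\ \sum_{i=0}^\infty2^{-i-1}\Delta(P_i(z),P_i(w))\ \ge\ 0. \tag{2}$$
The function $(x,s)\mapsto d(x,C+sK)$ is convex on $X\times[0,\infty)$, and it is nonincreasing in $s$ because $0\in K$. Hence $D$ is convex. It is also $(1+2\theta)$-Lipschitz. Thus $\Phi$ is convex and $2$-Lipschitz on $U$.

Let $G=\{x\in U:\Phi(x)\le0\}$. This set is convex and contains $C$. For $x\in G$ we have
$$d(x,C)\le(2\theta+\theta^2)\rho(x)\le\rho(x),$$
and the inequality $d(x,C)\le\rho(x)$ extends to the closure of $G$. A point of this closure outside $U$ would have $\rho(x)=0$ and would therefore lie in $C\subseteq U$, which is absurd. Hence $G$ is closed.

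*Step 2: the set $V$.* For $j\ge1$ let
$$E_j=\{w\in G:\ q_j(w)-q_0(w)\ge\theta\rho(w)/4\},$$
and put
$$F=\{y^*\in X^*:\ \sigma_{E_j}(y^*)=\sigma_G(y^*)\text{ for all }j\ge1\},$$
$$V=U\cap\operatorname{int}\{x\in X:\ y^*(x)\le\sigma_G(y^*)\text{ for all }y^*\in F\}.$$
We show that $G\subseteq V$. This is clear if $F=\emptyset$, so assume that $F\neq\emptyset$. Then every $E_j$ is nonempty.

Fix $z\in G$. Since $\rho(z)>0$ and $q_j(z)\to q_0(z)$, there is $j$ with $z\notin E_j$. Let $\kappa$ be the infimum of the left side of (2) over $w\in E_j$. We claim that $\kappa>0$. Otherwise there are $w_n\in E_j$ with $\Delta(P_i(z),P_i(w_n))\to0$ for $i=0$ and $i=j$. The continuous function $\Delta(P_i(z),\cdot)$ on the compact set $\Omega$ vanishes only at $P_i(z)$. Hence
$$\rho(w_n)\to\rho(z),\qquad q_0(w_n)\to q_0(z),\qquad q_j(w_n)\to q_j(z).$$
This gives $z\in E_j$, a contradiction.

For every $w\in E_j$ we now have $\Phi((z+w)/2)\le-\theta^2\kappa$ and $\rho((z+w)/2)\ge\rho(z)/2$. With $r=\min\{\theta^2\kappa/2,\ \rho(z)/4\}$, it follows that
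$$\tfrac12(z+w)+rB_X\subseteq G\qquad(w\in E_j).$$
Apply any $y^*\in F$ and take the supremum over $w\in E_j$. We obtain
$$y^*(z)+2r\|y^*\|\le\sigma_G(y^*).$$
As $r$ does not depend on $y^*$, this shows that $z\in V$. Thus $G\subseteq V$, and consequently
$$\sigma_V(y^*)=\sigma_G(y^*)\qquad(y^*\in F). \tag{3}$$

*Step 3: the functional $y^*$.* Let $(a,x^*)$ satisfy (1). Put
$$\delta=\theta\rho(a),\qquad \delta'=(1-2\theta)\delta,\qquad s=\sigma_K(x^*)+2\theta\in(0,5].$$
Let $\xi$ be a supergradient of $\rho|_U$ at $a$, so that $\|\xi\|\le1$. For $x\in G$ we have $D(x)\le\theta^2\rho(x)$, and hence
$$x^*(x-a)\le\theta\rho(x)\sigma_K(x^*)+2\theta^2\rho(x)=\theta s\rho(x)\le s\delta+\theta s\,\xi(x-a).$$
The functional $x_1^*=x^*-\theta s\xi$ therefore satisfies
$$\|x_1^*-x^*\|\le5\theta,\qquad \sigma_G(x_1^*)\le x_1^*(a)+s\delta. \tag{4}$$

Since $\omega_m(x^*)\le\theta$, the set $M=\{k\ge m:x^*(e_k-e_m)\ge s-4\theta\}$ is infinite. Define
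$$T_n=a+\delta'\operatorname{conv}\{e_k-e_m:\ k\in M,\ k\ge n\}.$$
Let $x\in T_1$. Then $\|x-a\|\le2\delta$, so $\theta\rho(x)\ge\delta'>0$. Thus $x\in U$ and $D(x)=0$, which shows that $x\in G$. Moreover, by (4),
$$x_1^*(x)\ge x_1^*(a)+\delta'(s-4\theta)-10\theta\delta\ge x_1^*(a)+s\delta-24\theta\delta\ge\sigma_G(x_1^*)-24\theta\delta .$$
Lemma 3.1, with $\gamma=24\theta\delta$ and $r=\delta/20$, gives $y^*\in X^*$ and $z_n\in G$ such that
$$\|y^*-x_1^*\|\le480\theta,\qquad y^*(z_n)\to\sigma_G(y^*),\qquad d(z_n,T_n)<\delta/10 .$$
In particular, $\|y^*-x^*\|\le500\theta$ and $\|z_n-a\|\le3\delta\le3\theta$. By (3), it remains to prove that $y^*\in F$.

Fix $j\ge1$ and put $b=a-\delta'e_m$. Each $x\in T_n$ has the form $b+\delta'e$, where $e\in\operatorname{conv}\{e_k:k\ge n\}$. We have $\varphi_i(e)\ge1$ for $i\le n$, and $\varphi_i(e)=0$ for all large $i$. So, for $n\ge j$,
$$q_0(x)=q_0(b),\qquad q_j(x)\ge\delta'+\max_{j\le i\le n}\varphi_i(b).$$
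The last maximum tends to $q_j(b)\ge q_0(b)$ as $n\to\infty$. Since $q_j-q_0$ is $4$-Lipschitz,
$$\liminf_n\big(q_j(z_n)-q_0(z_n)\big)\ge\delta'-\tfrac4{10}\delta>\delta/2 .$$
On the other hand, $\theta\rho(z_n)/4\le(1+3\theta)\delta/4<\delta/2$. Hence $z_n\in E_j$ for all large $n$, and so $\sigma_{E_j}(y^*)=\sigma_G(y^*)$. As $j$ was arbitrary, $y^*\in F$. $\square$

## 4. Residual Sets of Objective Functions

We first show that the sublevel sets of a typical function vary continuously with the height. Call $f\in Q(X)$ *regular* if, for all $\alpha>v(f,X)$ and $\gamma>0$, there is $\lambda>0$ such that
$$\operatorname{lev}(f,\alpha-\lambda)\ne\emptyset,\qquad \operatorname{lev}(f,\alpha+\lambda)\subseteq B_\gamma(\operatorname{lev}(f,\alpha-\lambda)). \tag{5}$$
If (5) holds, it also holds for every smaller positive $\lambda$.

**Lemma 4.1.** *In every Banach space $X$, the regular functions form a residual subset of $Q(X)$.*

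**Proof.** For $N\in\mathbb N$ put $\mu_N(f)=\max\{-N,\ v(f,X)+1/N\}$. Let $W_N$ be the set of $f\in Q(X)$ for which there is $\kappa>0$ with the following property: for each $x\in\operatorname{lev}(f,N)$, some $y$ satisfies
$$\|y-x\|<1/N,\qquad f(y)\le\max\{f(x)-\kappa,\ \mu_N(f)\}.$$
Every $f\in\bigcap_NW_N$ is regular. Indeed, given $\alpha$ and $\gamma$, choose $N>1/\gamma$ with $\mu_N(f)<\alpha<N$. Then (5) holds for $\lambda=\min\{\kappa/2,\ \alpha-\mu_N(f),\ N-\alpha\}$. It suffices, therefore, to show that $W_N$ has dense interior.

Let $f\in Q(X)$ and $0<\eta<1/(4N)$. After a translation, we may assume that $\beta:=f(0)<\mu_N(f)-3\eta$. Choose $0<r\le R$ such that $f<\beta+\eta$ on $rB_X$ and $\operatorname{lev}(f,N+1)\subseteq RB_X$. Choose $t\in(0,1)$ with $(1-t)R<1/N$, and let $\kappa=\eta(1-t)r/R\le\eta$. Define
$$p(x)=\max_{0\le s\le1}\,[f(sx)-\eta s],\qquad g=p+\min\{f-\beta,0\}.$$
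The function $p$ is continuous and quasi-convex, and $p\ge\beta$. If $f(x)\le\beta$, then $p(x)=\beta$ and $g(x)=f(x)$. If $f(x)>\beta$, then $g(x)=p(x)\in[f(x)-\eta,f(x)]$. Thus $\operatorname{lev}(g,\alpha)$ equals $\operatorname{lev}(f,\alpha)$ for $\alpha<\beta$, and equals $\operatorname{lev}(p,\alpha)$ for $\alpha\ge\beta$. It follows that $g\in Q(X)$ and $\|g-f\|_\infty\le\eta$.

We claim that
$$g(tx)\le\max\{g(x)-\kappa,\ \beta+\eta\}\qquad(x\in RB_X). \tag{6}$$
Suppose that $g(tx)>\beta+\eta$. Then $g(tx)=f(stx)-\eta s$ for some $s\in[0,1]$. Since $f(stx)>\beta+\eta$, we have $s\ge r/R$, and $f(x)>\beta$ by quasi-convexity. Hence
$$g(x)=p(x)\ge f(stx)-\eta st=g(tx)+\eta s(1-t)\ge g(tx)+\kappa,$$
which proves (6).

Now let $\tilde g\in Q(X)$ satisfy $\|\tilde g-g\|_\infty<\kappa/3$. Then $\|\tilde g-f\|_\infty<4\eta/3$. Therefore $\operatorname{lev}(\tilde g,N)\subseteq RB_X$ and
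$$\mu_N(\tilde g)\ge\mu_N(f)-4\eta/3>\beta+\eta+\kappa/3 .$$
By (6), $\tilde g(tx)\le\max\{\tilde g(x)-\kappa/3,\ \mu_N(\tilde g)\}$ on $\operatorname{lev}(\tilde g,N)$. So $\tilde g\in W_N$, and $g$ is an interior point of $W_N$. $\square$

The following notation records a jump of the value near a given point and a given direction. For $f\in Q(X)$ and $\varepsilon>0$, let $J(f,\varepsilon)$ be the set of pairs $(a,x^*)\in X\times X^*$ for which there are $y^*\in X^*$, $t\in\mathbb R$ and a sequence $(z_n)$ in $X$ with
$$\begin{gathered}\|y^*-x^*\|\le\varepsilon,\qquad \|z_n-a\|\le\varepsilon,\qquad y^*(z_n)\to t,\\ \sup_nf(z_n)<\inf\{f(x):y^*(x)\ge t\}.\end{gathered} \tag{7}$$

**Lemma 4.2.** *Let $X$ be nonreflexive, $m\in\mathbb N$, $0<\theta<10^{-3}$ and $\lambda>0$. There is a dense open set $O(m,\theta,\lambda)\subseteq Q(X)$ with the following property. If $f\in O(m,\theta,\lambda)$, $\alpha\in\mathbb R$ and $\operatorname{lev}(f,\alpha-\lambda)\ne\emptyset$, then there is $C\in CCB(X)$ such that*
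$$\operatorname{lev}(f,\alpha-\lambda)\subseteq C\subseteq\operatorname{lev}(f,\alpha+\lambda)$$
*and every pair $(a,x^*)$ satisfying (1) and $\|x^*\|\ge1/2$ belongs to $J(f,500\theta)$.*

**Proof.** Let $f_0\in Q(X)$ and $0<\eta<\lambda/4$. For $i\in\mathbb Z$ put
$$\alpha_i=2i\eta,\qquad C_i=\operatorname{lev}(f_0,\alpha_i),\qquad U_i=\{x:f_0(x)<\alpha_i+\eta\},$$
and let $I=\{i:C_i\ne\emptyset\}$. For $i\in I$, let $G_i$ and $V_i$ be the sets given by Theorem 3.3 for $C_i$, $U_i$, $m$ and $\theta$. Define
$$u_i(x)=\frac{d(x,G_i)}{d(x,G_i)+d(x,X\setminus V_i)} .$$
This is a continuous function with values in $[0,1]$, equal to $0$ on $G_i$ and to $1$ outside $V_i$. It is quasi-convex: for $0\le c<1$,
$$\operatorname{lev}(u_i,c)=\{x\in V_i:\ (1-c)\,d(x,G_i)\le c\,d(x,X\setminus V_i)\},$$
and $d(\cdot,X\setminus V_i)$ is concave on $V_i$. Put
$$g_i=\max\big\{f_0,\ \min\{f_0,\alpha_i\}+2\eta u_i\big\},\qquad g=\sup_{i\in I}g_i .$$

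For $\beta<\alpha_i$ we have $\operatorname{lev}(g_i,\beta)=\operatorname{lev}(f_0,\beta)$, and for $\beta\ge\alpha_i$ we have
$$\operatorname{lev}(g_i,\beta)=\operatorname{lev}(f_0,\beta)\cap\operatorname{lev}\big(u_i,(\beta-\alpha_i)/(2\eta)\big).$$
So each $g_i$ is quasi-convex. Moreover $f_0\le g_i\le f_0+2\eta$, and $g_i=f_0$ outside $\{x:\alpha_i<f_0(x)<\alpha_{i+1}\}$. Near any point, then, all but finitely many $g_i$ equal $f_0$. Hence $g\in Q(X)$ and $\|g-f_0\|_\infty\le2\eta$.

On $G_i$ we have $f_0<\alpha_i+\eta$. There, $g_l=f_0$ for $l\ge i$ and $g_l\le\max\{f_0,\alpha_i\}$ for $l<i$. Thus $g<\alpha_i+\eta$ on $G_i$. Outside $V_i$ we have $g\ge g_i\ge\alpha_i+2\eta$. Consequently, every $f\in Q(X)$ with $\|f-g\|_\infty<\eta/3$ satisfies
$$\sup_{G_i}f<\inf_{X\setminus V_i}f\qquad(i\in I). \tag{8}$$

Let $O(m,\theta,\lambda)$ be the union of the sets $\{f\in Q(X):\|f-g\|_\infty<\eta/3\}$ over all choices of $f_0$ and $\eta$. It is open and dense.

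Let $f$ belong to one of these sets, and suppose that $\operatorname{lev}(f,\alpha-\lambda)\neq\emptyset$. Choose $i$ with $|\alpha_i-\alpha|\le\eta$. Since $\|f-f_0\|_\infty<3\eta$ and $4\eta<\lambda$, the set $C=C_i$ satisfies the required inclusions. In particular $i\in I$.

Given $(a,x^*)$ as in the statement, take $y^*$ and $(z_n)$ from Theorem 3.3 and put $t=\sigma_{V_i}(y^*)$. As $500\theta<1/2$, the functional $y^*$ is nonzero. Since $V_i$ is open, the half-space $\{x:y^*(x)\ge t\}$ does not meet $V_i$. Now (8) gives (7) with $\varepsilon=500\theta$. $\square$

For nonreflexive $X$, let $\mathcal R$ be the set of regular functions that belong to $O(m,\theta,\lambda)$ for all $m\in\mathbb N$ and all rational $\theta\in(0,10^{-3})$ and $\lambda>0$. By Lemmas 4.1 and 4.2, $\mathcal R$ is residual in $Q(X)$.

**Lemma 4.3.** *Let $X$ be nonreflexive, let $f\in\mathcal R$, and let $A\in CC(X)$ be active for $f$. Then there is $x^*\in S_{X^*}$, with $t_0=\inf_Ax^*>-\infty$, such that for each $\varepsilon>0$ some $a\in A$ satisfies*
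$$f(a)\le v(f,A)+1,\qquad x^*(a)\le t_0+\varepsilon,\qquad (a,x^*)\in J(f,\varepsilon).$$

**Proof.** Put $\alpha=v(f,A)$. The set $\{x:f(x)<\alpha\}$ is nonempty, open, convex and disjoint from $A$. So there is $x^*\in S_{X^*}$ such that $x^*<t_0:=\inf_Ax^*$ on this set.

Given $\varepsilon>0$, choose a rational $\theta\in(0,10^{-3})$ with $502\theta\le\varepsilon$. Choose $m$ with $\omega_m(x^*)\le\theta/2$. Put $\gamma=\theta^2/8$ and choose a rational $\lambda\in(0,1)$ satisfying (5). Let $C$ be the set given by Lemma 4.2.

Take $a\in A$ with $f(a)\le\alpha+\lambda$. By (5), there is $b\in\operatorname{lev}(f,\alpha-\lambda)\subseteq C$ with $\|a-b\|<\gamma$. From $x^*(b)<t_0\le x^*(a)$ we get
$$x^*(a)<t_0+\gamma,\qquad x^*(b)>t_0-\gamma .$$
By (5) again, $\sigma_C(x^*)\le t_0+\gamma<x^*(b)+2\gamma$. Theorem 2.3, applied to the indicator function of $C$, gives $c\in C$ and $x_0^*\in X^*$ with
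$$x_0^*(c)=\sigma_C(x_0^*),\qquad \|c-b\|\le\theta,\qquad \|x_0^*-x^*\|\le2\gamma/\theta=\theta/4 .$$
Then $1/2\le\|x_0^*\|\le2$ and $\omega_m(x_0^*)\le\theta$. Hence $(c,x_0^*)\in J(f,500\theta)$. Since $\|c-a\|\le2\theta$, it follows that $(a,x^*)\in J(f,502\theta)\subseteq J(f,\varepsilon)$. $\square$

## 5. Continuity of the Value Function

We can now prove the main result.

**Theorem 5.1.** *Let $X$ be a nonreflexive real Banach space. There is a residual set $\mathcal R\subseteq Q(X)$ such that the following assertions hold for every $f\in\mathcal R$.*

*(i) Every active set in $CCB(X)$ is a limit, in the Hausdorff metric, of unstable sets in $CCB(X)$ with nonempty interior.*

*(ii) Every active set in $CC(X)$ is an Attouch-Wets limit of unstable sets in $CCB(X)$ with nonempty interior.*

*(iii) Every active hyperplane is an Attouch-Wets limit of unstable hyperplanes.*

**Proof.** Let $\mathcal R$ be as in Section 4, let $f\in\mathcal R$, and let $A$ be active. Take $x^*$ and $t_0$ from Lemma 4.3. For $0<\varepsilon<1/2$, take $a$ from the same lemma and $y^*$, $t$, $(z_n)$ from (7). Then $1/2<\|y^*\|<2$ and $|y^*(a)-t|\le2\varepsilon$. Choose $w$ with $\|w\|\le2$ and $y^*(w)=1$, and put
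$$x_n=(y^*(z_n)-t)\,w .$$
Then $x_n\to0$ and $y^*(z_n-x_n)=t$.

We observe that a set $A'\in CC(X)$ is unstable provided that
$$A'\subseteq\{x:y^*(x)\ge t\}\qquad\text{and}\qquad z_n-x_n\in A'\ \text{ for all large }n. \tag{9}$$
Indeed, in that case (7) gives
$$\limsup_nv(f,A'+x_n)\le\sup_nf(z_n)<v(f,A').$$

(i) Suppose that $A$ has finite diameter $L$. For $x\in A$,
$$y^*(x)-t\ge y^*(x-a)-2\varepsilon\ge x^*(x-a)-(L+2)\varepsilon\ge-(L+3)\varepsilon .$$
Put $r=(L+4)\varepsilon$ and
$$A'=\{x\in X:\ d(x,A)\le3r,\ y^*(x)\ge t\}.$$
For each $x\in A$, the point $x+rw$ is interior to $A'$. Thus $A'\in CCB(X)$ has nonempty interior, and its Hausdorff distance from $A$ is at most $3r$. Since $\|z_n-a\|\le\varepsilon$ and $x_n\to0$, condition (9) holds. So $A'$ is unstable, and (i) follows on letting $\varepsilon\to0$.

(ii) For large $k$, the sets $A\cap kB_X$ are nonempty, bounded and active. They converge to $A$ in the Attouch-Wets topology. Now apply (i) to each of them.

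(iii) Suppose that $A$ is a hyperplane. As $x^*$ is bounded below on $A$, we have $A=\{x:x^*(x)=t_0\}$. The hyperplane $A'=\{x:y^*(x)=t\}$ satisfies (9), so it is unstable. Further,
$$|t-t_0|\le|t-y^*(a)|+|(y^*-x^*)(a)|\le(2+\|a\|)\,\varepsilon,$$
and $a$ stays in the bounded set $\operatorname{lev}(f,v(f,A)+1)$. Thus $y^*\to x^*$ and $t\to t_0$ as $\varepsilon\to0$. It follows that $d(x,A')=|y^*(x)-t|/\|y^*\|$ tends to $d(x,A)$ uniformly on bounded sets. $\square$

For the rest of the paper, $(\mathcal X,\tau)$ denotes any one of the following spaces:

- $CC(X)$ with the Mosco, slice, bounded proximal or Attouch-Wets topology;
- $CCB(X)$ with the Hausdorff metric topology;
- $\mathcal H(X)$ with the Attouch-Wets topology.

The next theorem contains Theorem 4.3 of [5], which is the equivalence of (i) and (ii) for $\mathcal X=CC(X)$. Condition (iii) asks only for local continuity, and only for a nonmeager set of objective functions.

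**Theorem 5.2.** *For a real Banach space $X\ne\{0\}$ and each of the above spaces $(\mathcal X,\tau)$, the following are equivalent.*

*(i) $X$ is reflexive.*

*(ii) $v(f,\cdot)$ is $\tau$-continuous on $\mathcal X$ for every $f\in Q(X)$.*

*(iii) For each $f$ in some nonmeager subset of $Q(X)$, the restriction of $v(f,\cdot)$ to $\mathcal X$ is $\tau$-continuous on a neighborhood of at least one set that is active for $f$.*

**Proof.** (i) $\Rightarrow$ (ii): This follows from Theorem 2.1, since $\tau$ is at least as strong as the Mosco topology on $\mathcal X$.

(ii) $\Rightarrow$ (iii): By inf-boundedness, every $f\in Q(X)$ has an active singleton and an active hyperplane. By Baire's theorem, $Q(X)$ is nonmeager in itself.

(iii) $\Rightarrow$ (i): If $X$ is not reflexive, the nonmeager set in (iii) contains some $f\in\mathcal R$. By Theorem 5.1, every $\tau$-neighborhood of an active member of $\mathcal X$ contains an unstable member of $\mathcal X$. As $\mathcal X$ is invariant under translations, $v(f,\cdot)|_{\mathcal X}$ is discontinuous at this member. This contradicts (iii). $\square$

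We close with three elementary facts which show that Theorem 5.1 is sharp.

**Proposition 5.3.** *Let $X\neq\{0\}$ be any real Banach space and let $f\in Q(X)$.*

*(i) $v(f,\cdot)$ is $\tau$-continuous at every member of $\mathcal X$ that is not active.*

*(ii) The points of discontinuity of $v(f,\cdot)|_{\mathcal X}$ form a meager subset of $(\mathcal X,\tau)$.*

*(iii) For a residual set of $x^*\in X^*\setminus\{0\}$, no member of $CC(X)$ at finite Hausdorff distance from $\ker x^*$ is unstable.*

**Proof.** (i) An upper semicontinuous function is continuous wherever it attains its minimum.

(ii) Each point of discontinuity lies on the boundary of the open set $\{A\in\mathcal X:v(f,A)<\beta\}$ for some rational $\beta$. These boundaries are nowhere dense.

(iii) Write $L_\alpha=\operatorname{lev}(f,\alpha)$. For rationals $\alpha,\beta$ with $v(f,X)<\alpha<\beta$, consider the closed cone
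$$Z_{\alpha,\beta}=\{y^*\in X^*:\sigma_{L_\alpha}(y^*)=\sigma_{L_\beta}(y^*)\}.$$
Since $L_\alpha\subseteq\operatorname{int}L_\beta$, this cone contains no nonzero functional that attains its supremum on $L_\alpha$. Such functionals are dense in $X^*$ by the Bishop-Phelps theorem [3]. So $Z_{\alpha,\beta}$ is nowhere dense.

If $A$ is unstable, we can choose $\alpha,\beta$ as above with $\beta<v(f,A)$ and $d(A,L_\alpha)=0$. Separating $A$ from $L_\beta$ gives $y^*\ne0$ with
$$\sigma_{L_\beta}(y^*)\le\inf_Ay^*\le\sigma_{L_\alpha}(y^*),$$
so $y^*\in Z_{\alpha,\beta}$. If $A$ is also at finite Hausdorff distance from $\ker x^*$, then $y^*$ is bounded below on $\ker x^*$ and is therefore a multiple of $x^*$. Hence $x^*$ belongs to the meager set $\bigcup_{\alpha,\beta}\big(Z_{\alpha,\beta}\cup(-Z_{\alpha,\beta})\big)$. $\square$

By (i), for $f\in\mathcal R$ the closure in $(\mathcal X,\tau)$ of the set of discontinuities is exactly the closure of the set of active members of $\mathcal X$, which is the largest it can be. By (ii), the discontinuities are nevertheless meager, so their density cannot be strengthened to a statement of second category. By (iii), the Attouch-Wets topology cannot be replaced by the Hausdorff distance in Theorem 5.1(iii), and boundedness of the active set cannot be dropped from Theorem 5.1(i), even if unbounded approximating sets are allowed.
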